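# A Square-Root Law for Relay Memory in Two-Hop Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gaussian two-hop wiretap channel without direct links, Mirzaee and Akhlaghi computed the secrecy capacities of Amplify and Forward (AF), which uses no memory, and Decode and Forward (DF), which uses unlimited memory. We ask how much of the gap an arbitrary nonlinear, randomized relay with limited memory can close under average power constraints. Let $s$ be the first-hop SNR, and let $\delta>0$ be the logarithm of the ratio of the destination's power gain to the eavesdropper's.

For relays that process blocks of at most $k$ symbols, with fresh randomness in each block, we prove that the secrecy capacity is $\min\{C_{\rm DF},\tfrac12\sqrt k\,s\delta\}$ up to universal constant factors. Hence bursty AF is within a constant factor of every memoryless relay, and extra relay power cannot replace block length. This barrier disappears when blocks overlap: a relay that remembers one earlier symbol and one earlier random seed attains $C_{\rm DF}$ in the limit of large relay power. When $s=\delta\le1$ and the eavesdropper's SNR is fixed and at least one, a small fixed fraction of $C_{\rm DF}$ requires blocks of length $\Theta(\delta^{-2})$, but a sliding window of length only $\delta^{-1}$, up to a logarithmic factor.

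## I. Introduction

Information-theoretic security began with Shannon [1]. Wyner [2] showed that channel noise can take the place of a key, and his result was extended to Gaussian channels in [3] and to general broadcast channels in [4]. Later work asked what relays can contribute to secrecy [5], [6].

In the simplest relay model, the source reaches the destination only through the relay, and the eavesdropper hears the second hop. Mirzaee and Akhlaghi [7] found the secrecy capacity of this channel under AF and compared it with that of DF, which is optimal among all relays. The optimal AF gain was also studied in [8]. The AF rate stops growing at a finite relay power, and it can be an arbitrarily small fraction of the DF rate. These results do not say whether the loss comes from linearity, from ignorance of the codebook, or from lack of memory.

Several works are close to this question. Niesen, Fragouli and Tuninetti [9] studied relays of finite processing length without secrecy, and our block model is adapted from theirs. Yang, Schaefer and Poor [10] studied short wiretap codes. Their converse does not apply here, because a relay block need not be reliable or secret by itself: the source may use an arbitrarily long outer code. Dytso et al. [11] used a change of measure to show that the MMSE transition of a length-$k$ code has a width of order at least $k^{-1/2}$. Klartag and Ordentlich [12] bounded the decay of divergences under added Gaussian noise through Poincaré and log-Sobolev constants, which are not controlled for an arbitrary relay output.

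In this paper, we determine the secrecy capacity of block relays up to universal constants, for every block length and all channel parameters. To our knowledge, the only earlier converse for these relays was the DF capacity. Our converse combines a change of noise measure, as in [11], with the divergence bound behind secrecy capacity per unit cost [13]. The new step is an inequality (Lemma 1) that holds for every relay map and is proportional to the *source* energy. We then show that sliding-window relays are not subject to the same law. The constructions use bursty AF [14], Gallager's bound [15], channel resolvability [16] and Viterbi's analysis of trellis codes [17].

Section II gives the model and Section III the results. Section IV contains numerical examples, and Section V concludes. Technical proofs are in the appendices.

Logarithms are natural. Bold letters denote vectors, $D(\cdot\|\cdot)$ is relative entropy, $h_b$ is binary entropy, and $\|X\|_2=(E X^2)^{1/2}$.

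## II. System Model

After the fixed, known channel coefficients are normalized, the channel of [7] is
$$y_r=x_s+z_r,\qquad y_d=\sqrt\alpha\,x_r+z_d,\qquad y_e=\sqrt\beta\,x_r+z_e,$$
with independent $\mathcal{CN}(0,1)$ noises. Each hop is used $n$ times, subject to
$$\frac1n\sum_tE|x_s(t)|^2\le s,\qquad \frac1n\sum_tE|x_r(t)|^2\le P_r .$$
The parameter $\mu$ of [7] is $1+s$. The relay gain in [7] is constant, whereas our time-averaged constraints allow bursts.

The message $W$ is uniform on $e^{2nR}$ values, where the factor 2 accounts for half-duplex operation. A rate $R$ is achievable if the error probability and $I(W;y_e^n)/n$ both tend to zero. We assume $s,P_r>0$ and $\alpha>\beta>0$, and write
$$\delta=\ln\frac\alpha\beta,\qquad \Gamma(p)=\ln\frac{1+\alpha p}{1+\beta p}\le\min\{\delta,(\alpha-\beta)p\}.$$
The DF capacity [7] is
$$C_{\rm DF}=\tfrac12\min\{\ln(1+s),\Gamma(P_r)\}.$$
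No relay can exceed it, by the capacity of the first hop and the converse of [3] for the second.

### A. Relays with limited memory

At each time $t$, the relay draws an independent private seed $\xi_t$ of arbitrary distribution.

- A *block relay of length $k$* divides time into fixed intervals of length at most $k$. Its outputs in an interval are functions of the pairs $(y_r(t),\xi_t)$ in that interval. The secrecy capacity over this class is $C_k$.
- A *window relay of length $w$* sends a function of the pairs $(y_r(j),\xi_j)$ with $t-w<j\le t$. The secrecy capacity over this class is $C_w^{\rm win}$.

The functions are public and otherwise arbitrary. They may vary with time and depend on the source codebook. The source and destination have no memory limit.

### B. Standard tools

Fix a finitely valued input $\mathbf x$ and a relay map for a frame of $N$ symbols. Repeating the frame gives a memoryless wiretap channel. By the wiretap coding theorem with costs [4], [16], [18], the rate
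$$\frac1{2N}\big[I(\mathbf x;\mathbf y_d)-I(\mathbf x;\mathbf y_e)\big]\tag{1}$$
is achievable at the average powers of the frame. The relay does not need the outer codebook.

We may draw the relay map from a public random table $F$, condition (1) on $F$, and average the powers over $F$. Indeed, the mean of the rate and the two powers is a convex combination of finitely many realizations, which can be time-shared. Running a scheme for a fraction $\tau$ of the time multiplies its rate and powers by $\tau$.

Next, let $Y=\sqrt\gamma\,T+Z$ with $T,Z$ independent $\mathcal{CN}(0,1)$. Write $g(y|t)$ for the transition density, $\bar g$ for the output density, and $\iota=\ln[g(Y|T)/\bar g(Y)]$. For $0<\rho\le\frac12$, Gaussian integration gives
$$E_0(\rho):=-\ln\int\Big(E\,g(y|T)^{\frac1{1+\rho}}\Big)^{1+\rho}dy=\rho\ln\Big(1+\frac\gamma{1+\rho}\Big)\ge\rho\ln(1+\gamma)-\rho^2,\tag{2}$$
$$E\,e^{\rho\iota}=\frac{(1+\gamma)^\rho}{1-\rho^2\gamma/(1+\gamma)}\le(1+\gamma)^\rho e^{2\rho^2}.\tag{3}$$

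## III. Secrecy Capacity with Limited Relay Memory

### A. Block relays

**Theorem 1.** Let $M_k=\min\{C_{\rm DF},\frac12\sqrt k\,s\delta\}$. For all $s,P_r>0$, $\alpha>\beta>0$ and $k\ge1$,
$$\frac{M_k}{800}\;\le\;C_k\;\le\;\min\{C_{\rm DF},\,4\sqrt k\,s\delta\}\;\le\;8M_k .\tag{4}$$
The lower bound is achieved by a relay that does not know the source codebook. For $k=1$, bursty AF achieves $M_1/12$.

Thus no memoryless relay beats bursty AF by more than a factor of 96. If $s,\delta\le1$ and $\beta P_r\ge1$, then $\frac14\min\{s,\delta\}\le C_{\rm DF}\le\frac12\min\{s,\delta\}$, and (4) becomes
$$C_k/C_{\rm DF}=\Theta\big(\min\{1,\sqrt k\,\max(s,\delta)\}\big).\tag{5}$$

*Proof.* We treat achievability first and then the converse.

#### 1) Achievability

*Bursty AF.* With a Gaussian input of power $\sigma$ and relay power $p$, twice the AF secrecy rate is [7]
$$\ln\frac{1+\alpha p}{1+\beta p}-\ln\frac{1+\sigma+\alpha p}{1+\sigma+\beta p}=\int_\beta^\alpha\frac p{1+\gamma p}\cdot\frac\sigma{1+\sigma+\gamma p}\,d\gamma .$$
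Use AF for a fraction $\tau=\min\{s,1\}$ of the time, with $\sigma=\max\{s,1\}$ and $p=\min\{P_r/\tau,(1+\sigma)/\alpha\}$. The last factor in the integrand is at least $\frac14$, so $2R\ge\tau\Gamma(p)/4$.

*Case $p=P_r/\tau$.* If $s\ge1$, then $\tau\Gamma(p)=\Gamma(P_r)$. If $s<1$, then $\alpha p\le2$, so $\tau\Gamma(p)\ge(\alpha-\beta)P_r/3\ge\Gamma(P_r)/3$.

*Case $p=(1+\sigma)/\alpha$.* Here
$$\Gamma(p)=\int_0^\delta\frac{(1+\sigma)e^{-u}}{1+(1+\sigma)e^{-u}}\,du\ge\tfrac12\min\{\delta,\ln(1+\sigma)\}.$$
Hence $2R\ge\frac18\min\{\delta,\ln(1+s)\}$ if $s\ge1$, and $2R\ge\frac18\min\{s\delta,s\ln2\}$ if $s<1$.

In every case, $R\ge M_1/12$.

*Longer blocks.* Put $m=\lfloor\min\{\sqrt k,24/\delta\}\rfloor$. If $m<24$, then $\sqrt k<24$ or $\delta>1$. In either case $M_k\le24M_1$, and bursty AF suffices. For $m\ge24$ we use a short code with a sharp threshold.

**Claim 1.** For each integer $m\ge24$, there are a finitely valued input $\mathbf x$ of energy $m$ and a random relay table $F$ of block length $m^2$ with the following property. The relay output $\mathbf T$ has unit average power, and $f(\gamma)=I(\mathbf x;\sqrt\gamma\,\mathbf T+\mathbf z\mid F)$, with $\mathbf z\sim\mathcal{CN}(0,\mathbf I)$, satisfies
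$$f(e^{24/m})-f(1)\ge0.3\,m .$$

*Proof:* See Appendix I.

We have $\delta\le24/m\le1$. The interval $[0,24/m]$ is therefore covered by at most $48/(m\delta)$ intervals $[i\delta,(i+1)\delta]$ with $0\le i\delta\le1$. Since $f$ is nondecreasing, one of them satisfies
$$f(e^{(i+1)\delta})-f(e^{i\delta})\ge m^2\delta/160 .$$
Let the relay send $(e^{i\delta}/\beta)^{1/2}\mathbf T$. The eavesdropper then has SNR $e^{i\delta}$ and the destination has SNR $e^{(i+1)\delta}$. The source power is $1/m$ and the relay power is at most $e/\beta$. By (1), with $\tau=\min\{1,sm,\beta P_r/e\}$,
$$2C_k\ge\tfrac1{160}\min\{\delta,\;sm\delta,\;\beta P_r\delta/e\}.$$
The three terms obey
$$\delta\ge\Gamma(P_r),\qquad sm\delta\ge\tfrac12\min\{\sqrt k\,s\delta,\;s\},\qquad \frac{\beta P_r\delta}{e}\ge\frac{(\alpha-\beta)P_r}{e(e-1)}\ge\frac{\Gamma(P_r)}5 .$$
Therefore $C_k\ge M_k/800$.

#### 2) The converse

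In $k$ dimensions, two Gaussian noises with variance ratio $e^\delta$ are hard to distinguish when $\sqrt k\,\delta$ is small. The next lemma turns this into a bound on the destination's advantage per unit of source energy.

**Lemma 1.** Let an arbitrary Markov kernel map a complex vector $\mathbf y$ of any dimension to $\mathbf T\in\mathbb C^k$, and let $\mathbf z\sim\mathcal{CN}(0,\mathbf I_k)$ be independent of $(\mathbf y,\mathbf T)$. Let $P_\gamma$ and $Q_\gamma$ be the laws of $\mathbf T+\gamma^{-1/2}\mathbf z$ when $\mathbf y\sim\mathcal{CN}(\mathbf x,\mathbf I)$ and $\mathbf y\sim\mathcal{CN}(0,\mathbf I)$, respectively. Then, for $\alpha>\beta>0$,
$$D(P_\alpha\|Q_\alpha)-D(P_\beta\|Q_\beta)\le8\sqrt k\,\|\mathbf x\|^2\ln(\alpha/\beta).$$

*Proof:* See Appendix II.

Reliability and secrecy depend only on the marginal channels, so we may take $y_e$ to be a physically degraded version of $y_d$. Fano's inequality and the secrecy condition give
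$$2nR-o(n)\le I(W;y_d^n|y_e^n)\le I(x_s^n;y_d^n|y_e^n)=I(x_s^n;y_d^n)-I(x_s^n;y_e^n).\tag{6}$$
Let $Q_d$ and $Q_e$ be the laws of $y_d^n$ and $y_e^n$ when the source is silent and the relay is unchanged. Then
$$I(x_s^n;y_d^n)=E\,D(P_{y_d^n|x_s^n}\|Q_d)-D(P_{y_d^n}\|Q_d),$$
and likewise for $y_e^n$. By data processing, all these terms are at most $ns$, and $D(P_{y_d^n}\|Q_d)\ge D(P_{y_e^n}\|Q_e)$.

Given $x_s^n$, the blocks are independent, so the conditional divergences add over blocks. Applying Lemma 1 to each block gives
$$I(x_s^n;y_d^n)-I(x_s^n;y_e^n)\le E\big[D(P_{y_d^n|x_s^n}\|Q_d)-D(P_{y_e^n|x_s^n}\|Q_e)\big]\le8\sqrt k\,\delta\,ns .\tag{7}$$
Thus $R\le4\sqrt k\,s\delta$, which proves Theorem 1. ∎

### B. Window relays

The bound $4\sqrt k\,s\delta$ does not involve $P_r$. One symbol of overlap is enough to remove it.

**Theorem 2.** Let $\alpha>\beta>0$.

(a) For every $s>0$,
$$\lim_{P_r\to\infty}C_2^{\rm win}=\tfrac12\min\{\ln(1+s),\delta\}=\lim_{P_r\to\infty}C_{\rm DF}.$$

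(b) For every fixed $P_r>0$, we have $\lim_{s\to0}C_2^{\rm win}/C_{\rm DF}=1$.

Both limits are achieved by relays that do not know the source codebook.

The relay quantizes its input, attaches a random seed, and feeds the pair to a trellis code. The next lemma gives the resulting rate.

**Lemma 2.** Let $x$ be finitely valued with $E|x|^2\le s$, and let $u$ be a function of $x+z_r$ with values in a finite set $\mathcal U$. For $0<\rho\le\frac12$ and integers $J\ge1$ and $w\ge2$, define
$$a=\ln J+\frac{1+\rho}\rho\ln\sum_uP(u)^{\frac1{1+\rho}},\qquad b=\ln J-\frac1\rho\ln E\,P(u|x)^\rho,\qquad \varepsilon=\frac{e^{-\rho b(w-1)}}{\rho^4}.$$
Suppose that $\varepsilon\le\frac12$, and that some $p\in(0,P_r]$ satisfies
$$\ln(1+\beta p)=b-3\rho,\qquad \Gamma(p)\ge a-b+5\rho.\tag{8}$$
Then $2C_w^{\rm win}\ge I(x;u)-h_b(\varepsilon)-\varepsilon(1+\ln|\mathcal U|)$.

*Proof:* See Appendix III.

*Proof of Theorem 2.* The upper bounds follow from $C_2^{\rm win}\le C_{\rm DF}$.

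(a) Fix $0<r<\min\{\ln(1+s),\delta\}$. A fine discretization of a Gaussian input and of its output gives $I(x;u)\ge r$. Scaling $x$ continuously toward zero, we can arrange $I(x;u)=r$.

The difference $a-b$ does not depend on $J$, and it tends to $H(u)-H(u|x)=r$ as $\rho\to0$. Fix $\rho$ with $a-b+5\rho<\delta$, and define $p$ by the equality in (8). As $J\to\infty$, we have $p\to\infty$, $\Gamma(p)\to\delta$ and $\varepsilon\to0$. Lemma 2 gives $\liminf_{P_r\to\infty}2C_2^{\rm win}\ge r$.

(b) Fix $\zeta\in(0,1)$ and $s_0>0$ with $\ln(1+s_0)<\delta$. By (a), at source power $s_0$ some finite relay power $P_0$ achieves $2R\ge(1-\zeta)\ln(1+s_0)$. Run this scheme for a fraction $s/s_0$ of the time. For small $s$, its relay power $sP_0/s_0$ is below $P_r$. Since $2C_{\rm DF}\le s$,
$$\liminf_{s\to0}C_2^{\rm win}/C_{\rm DF}\ge(1-\zeta)\ln(1+s_0)/s_0 .$$
Now let $\zeta,s_0\to0$. ∎

When the hops are balanced, the required window length can be determined up to a logarithmic factor.

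**Theorem 3.** Let $s=\delta\le1$, $\beta P_r\ge1$ and $w\ge2$, and put $\Lambda=(w-1)\ln(1+\beta P_r)$.

(a) If $\delta\Lambda\ge600\ln(40/\delta)$, then $C_w^{\rm win}\ge C_{\rm DF}/20$.

(b) For every $w\ge2$, we have $C_w^{\rm win}\le28(\delta\Lambda)^{1/3}C_{\rm DF}$.

In the same regime, (5) shows that a block relay needs $k$ of order $\delta^{-2}$, whatever its power. Part (b) also shows that a window of length two needs power exponential in $1/\delta$ to reach a fixed fraction of $C_{\rm DF}$ here.

*Proof.*

#### 1) Achievability

Let $x=\pm x_0$ be equiprobable, where $\theta=\operatorname{erf}(x_0)$ satisfies $\theta^2=\delta/8$. Since $\operatorname{erf}(t)\ge0.84t$ on $[0,1]$, we have $x_0^2\le s$. Let $u=\operatorname{sign}\Re\{y_r\}$. This gives a binary symmetric channel with crossover probability $(1-\theta)/2$, so $I(x;u)\ge\theta^2/2=\delta/16$.

Take $\rho=\delta/40$ and $J=\lfloor(1+\beta P_r)/2\rfloor$. Then $a=\ln 2J$, and Jensen's inequality gives
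$$a\ge b\ge\ln J-\ln E\,P(u|x)=a-\ln(1+\theta^2)\ge a-\delta/8 .$$
Define $p$ by the equality in (8). Since $\ln2-\frac15\le b-3\rho\le\ln(1+\beta P_r)$, we have $\beta p\ge\frac12$ and $p\le P_r$. Hence $\Gamma(p)\ge\delta\beta p/(1+\beta p)\ge\delta/3$, and (8) holds.

Also $(2J)^2\ge1+\beta P_r$, so $b\ge\frac45a\ge\frac25\ln(1+\beta P_r)$. It follows that $\varepsilon\le\rho^{-4}e^{-\delta\Lambda/100}\le\rho^2$. The loss in Lemma 2 is at most $\rho^2(2\ln\frac1\rho+2.7)\le0.26\rho$. Therefore
$$2C_w^{\rm win}\ge\delta/16-0.0065\,\delta\ge\delta/20,$$
while $2C_{\rm DF}\le\delta$.

#### 2) The converse

Fix an integer $k\ge1$. Periodically keep $k$ consecutive outputs and discard the next $w-1$. Different kept runs depend on disjoint sets of inputs and seeds, so (7) applies to the kept outputs.

Discarding outputs does not increase the eavesdropper's information. It decreases the destination's by at most the sum of $\ln(1+\alpha E|x_r(t)|^2)$ over the discarded times. Averaging over the $k+w-1$ offsets of the pattern, and using concavity and (6), we obtain
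$$2C_w^{\rm win}\le8\sqrt k\,s\delta+\frac{w-1}k\ln(1+\alpha P_r).$$
Under the hypotheses, $2C_{\rm DF}\ge\delta/2$ and $\ln(1+\alpha P_r)\le\frac52\ln(1+\beta P_r)$. Thus
$$C_w^{\rm win}/C_{\rm DF}\le16\sqrt k\,\delta+5\Lambda/(k\delta).$$
Choose $k=\lceil(\Lambda/\delta^2)^{2/3}\rceil\le2(\Lambda/\delta^2)^{2/3}$. Since $16\sqrt2+5<28$, the bound follows. ∎

## IV. Numerical Examples

The following values come from the closed forms, with fixed gains and $P_r\to\infty$. In this limit the AF capacity of [7] is
$$\ln\frac{\sqrt{\alpha(1+s)}+\sqrt\beta}{\sqrt\alpha+\sqrt{\beta(1+s)}}.$$
For $s=10$, one symbol of memory nearly doubles it. Rates in the table are in bits per channel use.

| $\alpha/\beta$ | AF | Window of length two (equal to DF) |
|---|---|---|
| 2 | 0.27 | 0.50 |
| 4 | 0.52 | 1.00 |
| 8 | 0.76 | 1.50 |

For $s=\delta=10^{-3}$, AF gives about $1.25\times10^{-7}$ nats and DF about $5\times10^{-4}$ nats. By Theorem 1, no memoryless relay exceeds $4\times10^{-6}$ nats, and a block relay needs $k>3900$ to reach half the DF rate.

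## V. Conclusion

For block relays, the secrecy capacity grows as the square root of the block length until it meets the DF capacity, up to constants that we have not optimized. Once bursts are allowed, the unbounded loss of AF is therefore caused by its lack of memory. Nonlinearity and knowledge of the codebook recover only a constant factor. Sliding windows behave differently: with balanced weak hops they need quadratically less memory, up to a logarithm, and they can trade power for memory. The order of $C_w^{\rm win}$ for general parameters is not determined here.

## Appendix I: Proof of Claim 1

The source sends $m$ independent equiprobable symbols $\pm1$ and is silent for the rest of the block. The relay records the signs $\mathbf u$ of the real parts of those $m$ observations. Each sign is wrong with probability $\frac12\operatorname{erfc}(1)<0.08$, so $I(\mathbf x;\mathbf u)\ge0.4m$.

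The relay draws a seed $j$ uniformly from $J=\lceil2^{m^2}e^{5m}\rceil$ values and outputs $\mathbf T=F(\mathbf u,j)\in\mathbb C^{m^2}$. All entries of $F$ are independent $\mathcal{CN}(0,1)$. Put $\rho=1/m$ and $\mathbf Y=\sqrt\gamma\,\mathbf T+\mathbf z$.

*At $\gamma=1$.* We have
$$f(1)\le I(\mathbf u;\mathbf Y|F)\le E\ln\frac{p(\mathbf Y|\mathbf u,F)}{\prod_t\bar g(Y_t)}.$$
The ratio is an average over $J$ codewords, and each unused codeword contributes a term of conditional mean one. Jensen's inequality, the bound $\ln(1+z)\le z^\rho/\rho$ and (3) give
$$f(1)\le E\ln\big(1+J^{-1}e^{\sum_t\iota_t}\big)\le mJ^{-\rho}2^me^2\le me^{-3}<0.05m .$$

*At $\gamma=e^{24/m}$.* Here $\ln(1+\gamma)\ge\ln2+12/m$. Also $\rho\ln J\le m\ln2+5.03$. By Gallager's bound [15] and (2), the pair $(\mathbf u,j)$ can be decoded with error probability at most
$$(2^mJ)^\rho e^{-m^2E_0(\rho)}\le\exp(\ln2+5.03-12+1)<e^{-5}.$$
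Fano's inequality for each bit gives $H(\mathbf u|\mathbf Y,F)\le m\,h_b(e^{-5})<0.05m$. Hence
$$f(e^{24/m})\ge I(\mathbf x;\mathbf u)-H(\mathbf u|\mathbf Y,F)\ge0.35m,$$
and the claim follows. ∎

## Appendix II: Proof of Lemma 1

Write $\nu=\|\mathbf x\|^2$ and $D_\gamma=D(P_\gamma\|Q_\gamma)$. By data processing, $D_\gamma\le\nu$. It suffices to show that, for $\alpha/\beta=1+\eta$,
$$D_\alpha-D_\beta\le\big(8\sqrt k\,\nu+o(1)\big)\eta\qquad(\eta\to0),\tag{9}$$
where the $o(1)$ depends only on $k$, $\nu$ and $\eta$. The lemma then follows by summing (9) over finer and finer geometric partitions of $[\beta,\alpha]$. By rescaling $\mathbf T$, we may assume $\alpha=1$.

Unmarked expectations are taken with $\mathbf y\sim\mathcal{CN}(0,\mathbf I)$. Put $\mathbf Y=\mathbf T+\mathbf z$ and
$$L=e^{2\Re\langle\mathbf x,\mathbf y\rangle-\nu},\qquad K=(1+\eta)^{-k}e^{\eta\|\mathbf z\|^2/(1+\eta)}.$$
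The variables $L$ and $K$ are independent and have mean one. Under the weights $1$, $L$, $K$ and $LK$, the law of $\mathbf Y$ is $Q_\alpha$, $P_\alpha$, $Q_\beta$ and $P_\beta$, respectively. Define
$$\ell=E[L|\mathbf Y]=\frac{dP_\alpha}{dQ_\alpha}(\mathbf Y),\qquad \kappa=E[K|\mathbf Y]=\frac{dQ_\beta}{dQ_\alpha}(\mathbf Y).$$
Direct integration gives
$$EL^t=e^{t(t-1)\nu}\quad(t\in\mathbb R),\qquad EK^{1+t}=\Big(\frac{(1+\eta)^{-t}}{1-t\eta}\Big)^k\quad(0\le t<1/\eta).\tag{10}$$
In particular,
$$\chi:=\|K-1\|_2=\big((1-\eta^2)^{-k}-1\big)^{1/2}=(\sqrt k+o(1))\eta .$$

*Case $\nu\le\frac14$.* Let $G=L\ln\ell-\ell+1$, so that $D_\alpha=EG$. The variational formula for divergence gives
$$D_\beta\ge E_{P_\beta}\ln\ell-E_{Q_\beta}\ell+1=E[KG].$$
Hence $D_\alpha-D_\beta\le\chi\|G\|_2$, and it remains to bound $\|G\|_2$.

Write $G=(L-\ell)\ln\ell+\varphi(\ell)$, where $\varphi(t)=t\ln t-t+1$ satisfies $0\le\varphi(t)\le(t-1)\ln t$. Using $E[L-\ell\,|\,\mathbf Y]=0$ twice,
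$$EG^2\le E\big[\big((L-\ell)^2+(\ell-1)^2\big)\ln^2\ell\big]=E\big[(L-1)^2\ln^2\ell\big].$$
Now $\ln^2t\le t+t^{-1}-2$, and the right side is convex. The Cauchy–Schwarz and conditional Jensen inequalities give
$$(EG^2)^2\le E(L-1)^4\cdot E(L+L^{-1}-2)^2 .$$
With $c=e^{2\nu}$, (10) yields
$$E(L-1)^4=(c-1)^2(c^4+2c^3+3c^2-3),\qquad E(L+L^{-1}-2)^2=(c-1)^2(c+2).$$
For $\nu\le\frac14$, we have $c\le1.65$ and $c-1\le2.6\nu$. The product above is then at most $81(c-1)^4$. So $\|G\|_2\le3(c-1)\le7.8\nu$, which proves (9) in this case.

*Case $\nu>\frac14$.* The identity $D_\beta=D(P_\beta\|P_\alpha)+E_{P_\beta}\ln\ell-E_{P_\beta}\ln\kappa$ gives
$$D_\alpha-D_\beta\le E[(1-K)L\ln\ell]+E_{P_\beta}\ln\kappa.\tag{11}$$
By Cauchy–Schwarz under the weight $L$, the first term is at most $\chi\,(E[\ell\ln^2\ell])^{1/2}$. The function $t\ln^2t-\ln t$ is convex, because its second derivative is $(2t(1+\ln t)+1)/t^2>0$. Since $E[-\ln\ell]\ge0$,
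$$E[\ell\ln^2\ell]\le E[L\ln^2L-\ln L]=\nu^2+3\nu\le13\nu^2 .$$

For the second term of (11), the Donsker–Varadhan and Jensen inequalities give, for $0<t<1/\eta$,
$$t\,E_{P_\beta}\ln\kappa\le D_\beta+\ln E_{Q_\beta}\kappa^t=D_\beta+\ln E\kappa^{1+t}\le\nu+\ln EK^{1+t}.$$
Take $t=\lambda/\eta$ with $\lambda=1/(2\sqrt k)$. By (10), as $\eta\to0$,
$$\ln EK^{1+t}\to k\big(-\lambda-\ln(1-\lambda)\big)\le k\lambda^2=\tfrac14<\nu .$$
The second term is therefore at most $(4\sqrt k\,\nu+o(1))\eta$. Since $\sqrt{13}+4<8$, (9) follows. ∎

## Appendix III: Proof of Lemma 2

Use frames of $N=n+w-1$ symbols. The source sends $n$ independent copies of $x$ and is then silent. For $1\le i\le n$, the relay forms $v_i=(u_i,\xi_i)$, with $\xi_i$ uniform on $J$ values. For other indices, $v_i$ is a fixed symbol. At time $t\in[1,N]$ the relay sends
$$x_r(t)=\sqrt p\,F_t(v_{t-w+1},\dots,v_t),$$
where all entries of all the tables $F_t$ are independent $\mathcal{CN}(0,1)$. This is a window relay of length $w$. By definition,
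$$\Big(\sum_vP(v)^{\frac1{1+\rho}}\Big)^{1+\rho}=e^{\rho a},\qquad E\,P(v|x)^\rho=e^{-\rho b},$$
and Jensen's inequality gives $a\ge H(v)\ge H(v|x)\ge b$.

*The destination.* Let $\hat{\mathbf v}$ be the maximum a posteriori estimate of $\mathbf v$. Group the positions where they differ into clusters, joining two successive positions when their distance is at most $w-1$. Different clusters affect disjoint outputs, so their contributions to the log-posterior add. Each contribution is nonnegative, since otherwise removing that cluster would improve $\hat{\mathbf v}$.

Consequently, a cluster spanning a given interval of length $m$ implies that some path $\mathbf v'$ has three properties:

- It agrees with $\mathbf v$ outside the interval.
- It differs from $\mathbf v$ in all $m+w-1$ windows that meet the interval.
- Its posterior probability is at least that of $\mathbf v$.

The table entries of such a path in these windows are independent of each other and of the transmitted entries. Apply Markov's inequality to the posterior ratio raised to the power $1/(1+\rho)$, sum over $\mathbf v'$, raise the sum to the power $\rho$, and average, as in [15], [17]. The probability of the event is at most
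$$e^{\rho am}e^{-(m+w-1)E_0(\rho)}\le e^{-\rho b(w-1)}e^{-\rho^2m}.$$
Here we used $E_0(\rho)\ge\rho(a+\rho)$, which follows from (2) and (8) with $\gamma=\alpha p$.

A position lies in at most $m$ intervals of length $m$, and $\sum_{m\ge1}me^{-\rho^2m}\le\rho^{-4}$. Hence $\Pr(\hat v_i\ne v_i)\le\varepsilon$ for every $i$. Fano's inequality for each $u_i$ gives
$$I(\mathbf x;\mathbf y_d|F)\ge I(\mathbf x;\mathbf u)-H(\mathbf u|\mathbf y_d,F)\ge n\big[I(x;u)-h_b(\varepsilon)-\varepsilon\ln|\mathcal U|\big].\tag{12}$$

*The eavesdropper.* Take $g$, $\bar g$ and $\iota$ at $\gamma=\beta p$. Then $I(\mathbf x;\mathbf y_e|F)\le E\ln Z$, where
$$Z=\sum_{\mathbf v'}P(\mathbf v'|\mathbf x)\prod_{t=1}^N\frac{g\big(y_e(t)\,|\,F_t(v'_{t-w+1},\dots,v'_t)\big)}{\bar g(y_e(t))}.$$
Condition on $\mathbf x$, $\mathbf v$, the transmitted entries and $\mathbf y_e$. The product then has mean $\prod_{t\in A}e^{\iota_t}$, where $A$ is the set of times at which the windows of $\mathbf v'$ and $\mathbf v$ agree.

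Let $\bar A$ be the union of the windows $[t-w+1,t]$ over $t\in A$. If two agreeing windows overlap, every window between them also agrees. So distinct maximal runs of $A$ cover disjoint sets of positions. Let $\mathcal A$ be the family of subsets of $[1,N]$ with this property. The conditional mean of $Z$ is at most
$$\bar Z=\sum_{A\in\mathcal A}\ \prod_{t\in A}e^{\iota_t}\prod_{i\in\bar A\cap[1,n]}P(v_i|x_i),$$
and Jensen's inequality gives $E\ln Z\le\rho^{-1}\ln E\bar Z^\rho$.

We bound $\bar Z^\rho$ by the sum of the $\rho$-th powers of its terms. The $\iota_t$ are i.i.d. and independent of $(\mathbf x,\mathbf v)$, and (3) and (8) give $Ee^{\rho\iota_t}\le e^{\rho b-\rho^2}$. A run of length $m$ covers $m+w-1$ positions, so it contributes at most
$$e^{m(\rho b-\rho^2)}e^{-\rho b(m+w-1)}=\varepsilon\rho^4e^{-\rho^2m}.$$
At most $2(w-1)$ covered positions lie outside $[1,n]$, which costs one overall factor of at most $e^{2\rho b(w-1)}$.

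The runs starting at a given time have total weight at most $\varepsilon\rho^2$, and each $A$ has at most one such run. Hence
$$E\bar Z^\rho\le e^{2\rho b(w-1)}(1+\varepsilon\rho^2)^N,$$
and therefore
$$I(\mathbf x;\mathbf y_e|F)\le2b(w-1)+N\varepsilon.\tag{13}$$
Substituting (12) and (13) into (1) and letting $n\to\infty$ proves the lemma. ∎
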